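# Tight Convergence Rates for Frank-Wolfe Approximation of Tyler's M-estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyler's M-estimator is a standard robust estimator of scatter. Danon and Garber showed that Frank-Wolfe methods approximate it at rate $O(1/\epsilon^2)$. With away-steps and an extra assumption on the data, they also obtained a linear rate with an implicit constant.

We determine the worst-case complexity of their geodesic method up to an absolute constant. Whenever the estimator exists, the method reduces the error from $h_0$ to $\epsilon$ in $O\big(h_0/\sigma^2+(p/\sigma)\log(h_0/\epsilon)\big)$ iterations, where $p$ is the dimension and $\sigma$ is the spectral gap at the solution. Both terms are necessary. This removes the extra assumption and replaces an exponentially large constant by a polynomial one.

We also prove that standard Frank-Wolfe converges linearly, and that in the worst case away-steps improve the rate of the geodesic method by a factor $\Theta(p)$. Finally, we improve the sublinear rate to $O(1/\epsilon)$ and implement the geodesic method in nearly linear time per iteration for every sample size.

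## 1 Introduction

Let $x_1,\dots,x_n$ be nonzero vectors that span $\mathbb R^p$, where $p\ge2$. A *Tyler M-estimator* (TME) of these points [20] is a matrix $Q^*\succ0$ such that

$$\frac pn\sum_{i=1}^n\frac{x_ix_i^\top}{x_i^\top Q^{*-1}x_i}=Q^*.\tag{1}$$

The following classical condition guarantees that a TME exists and is unique up to scale [20, 21]. It is not necessary for existence.

**Assumption 1.** Every subspace $\mathcal L$ with $0<\dim\mathcal L<p$ contains fewer than $n\dim(\mathcal L)/p$ of the points.

The solutions of (1) are the minimizers over $Q\succ0$ of the nonconvex, scale-invariant function

$$f(Q)=\frac pn\sum_{i=1}^n\log(x_i^\top Q^{-1}x_i)+\log\det Q.\tag{2}$$

Its gradient satisfies $Q^{1/2}\nabla f(Q)Q^{1/2}=I-M(Q)$, where

$$M(Q)=\frac pn\sum_{i=1}^n\frac{Q^{-1/2}x_ix_i^\top Q^{-1/2}}{x_i^\top Q^{-1}x_i},\qquad \operatorname{Tr}M(Q)=p.$$

We measure accuracy by the *error* $h(Q)=f(Q)-\inf f$ and by the *residuals*

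$$g(Q)=\|M(Q)-I\|_2,\qquad g_+(Q)=\lambda_{\max}(M(Q))-1 .$$

All three are nonnegative and vanish exactly at the TMEs. Our linear rates depend on the following parameter, a form of the spectral gap studied in operator scaling [7, 13].

**Definition 1 (Spectral gap).** Let $Q^*$ be a TME and put $y_i=Q^{*-1/2}x_i/\|Q^{*-1/2}x_i\|$, so that $\frac pn\sum_iy_iy_i^\top=I$. On symmetric matrices, consider the quadratic form

$$\mathcal E(V)=\frac pn\sum_{i=1}^n\big(y_i^\top V^2y_i-(y_i^\top Vy_i)^2\big)=\|V\|_F^2-\frac pn\sum_{i=1}^n(y_i^\top Vy_i)^2 .$$

The *spectral gap* $\sigma\in(0,1]$ is the smallest nonzero eigenvalue of $\mathcal E$ with respect to the Frobenius inner product.

Section 4 shows that $\sigma$ is well defined and does not depend on the choice of $Q^*$.

Tyler's fixed-point iteration (FPI) repeatedly applies the left side of (1), at a cost of $O(np^2)$ per step. Franks and Moitra [7] proved an explicit linear rate for FPI on elliptical samples, and Lau and Ramachandran [14] extended it to samples of size $O(p)$. The behavior of FPI at the boundary of existence is studied in [11, 15].

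Equation (1) is also a frame scaling problem. It admits a strongly polynomial algorithm [4], and a Newton-type algorithm that runs in time $np^{\omega-1}(n/\epsilon)^{o(1)}$ on well-conditioned inputs [12], where $\omega$ is the matrix multiplication exponent. The iterations of all these methods use full matrix computations.

Danon and Garber [5] introduced methods whose iterations need only an approximate eigenvector and a rank-one update: standard Frank-Wolfe (FW), Frank-Wolfe with away-steps (AFW), and a geodesic version of the latter (GAFW). They proved an $O(1/\epsilon^2)$ rate for all three. Their linear convergence theorem [5, Theorem 4] has three limitations:

1. It does not cover FW.
2. Besides Assumption 1, it requires that $n\ge2p$ and that every set of at least $n/2$ points spans $\mathbb R^p$.
3. Its rate is an implicit constant $\rho$. The value supplied by the proof satisfies $\rho^{-1}\ge\exp(3\sqrt{ph_0})$, where $h_0$ is the initial error (Remark 3).

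To our knowledge these are still the best guarantees for Frank-Wolfe methods on (2). Recent linearly convergent variants over the spectrahedron, such as [8], treat smooth convex objectives.

Our results are as follows. Define

$$K=\frac{h_0}{\sigma^2}+\frac p\sigma\log\frac{h_0}\epsilon,\qquad K_+=\frac{p^2h_0}{\sigma^2}+\frac{p^2}\sigma\log\frac{h_0}\epsilon.\tag{3}$$

- **GAFW has worst-case complexity $\Theta(K)$** (Theorems 4 and 6). The upper bound is for the unchanged algorithm of [5]. It assumes only that a TME exists, which is also necessary for linear convergence.
- **Linear convergence does not require away-steps.** Both FW and AFW converge linearly under Assumption 1 alone. The geodesic method without away-steps (GFW) has worst-case complexity $\Theta(K_+)$.
- **The sublinear rate is $O(1/\epsilon)$** (Theorems 2 and 3). A new parameter-free variant, RGAFW, reaches residual $\epsilon$ in $O(D/\epsilon)$ iterations, where $D=p+|\log\det Q^*|$ and $\operatorname{Tr}Q^*=p$.
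- **An iteration of GAFW or RGAFW takes $\tilde O(np)$ time** (Theorem 1). The implementation of GAFW in [5] needs an additional $O(p^3)$.

Table 1 compares the bounds. They concern Frank-Wolfe methods; we do not claim to improve the total arithmetic cost of [12].

| Variant | Residual $\epsilon$, from [5] | Residual $\epsilon$, here | Error $\epsilon$, from [5] (extra assumption) | Error $\epsilon$, here |
|---|---|---|---|---|
| FW | $\kappa_0^2h_0/\epsilon^2$ | $\kappa_0^2p\log(\kappa_0)/\epsilon$ | – | $\kappa_0^2K_+$ |
| AFW | $\kappa_0^2h_0/\epsilon^2$ | $\kappa_0^2p\log(\kappa_0)/\epsilon$ | $h_0+\kappa_0^2\rho^{-1}\log(h_0/\epsilon)$ | $\kappa_0^2K$ |
| GFW | – | $p\log(\kappa_0)/\epsilon$ | – | $K_+$ (tight) |
| GAFW | $h_0/\epsilon^2$ | $p\log(\kappa_0)/\epsilon$ | $h_0+\rho^{-1}\log(h_0/\epsilon)$ | $K$ (tight) |
| RGAFW | – | $D/\epsilon$ | – | $(D+p\log(p/\epsilon))/\sigma$ |

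*Table 1: Iteration bounds, up to constants. Here $\kappa_0$ is the largest condition number in the initial level set. The residual is $g_+$ for FW and GFW, and $g$ otherwise. The last entry is for RGAFW followed by GAFW.*

The main new tool is a global growth inequality for $f$ whose constant depends only on $\sigma$ (Theorem 5). The analysis in [7] instead uses strong convexity near the solution. The closest global results we know are those of He [10], who bounds the complexity of Sinkhorn's algorithm and proves an error bound for matrix scaling in terms of the gap at the solution. Our use of growth in the trace norm follows the $\ell_1$ analysis of greedy coordinate descent by Nutini et al. [18].

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\kappa(Q)=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. For iterates $Q_t$, put $h_t=h(Q_t)$ and $\kappa_0=\sup\{\kappa(Q):f(Q)\le f(Q_0)\}$. The function

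$$\operatorname{dist}(Q,Q')=\sum_{j=1}^p|\log\lambda_j(Q^{-1}Q')|$$

is a congruence-invariant metric on the positive definite matrices [2, Chapter 6]. Its closed bounded sets are compact.

## 2 Frank-Wolfe Variants for Tyler's M-estimator

All variants fit one template. For $\eta\in[0,1/2]$, let

$$f_\eta=(1-\eta)f+\eta R,\qquad R(Q)=2\log\det\frac{I+Q}2-\log\det Q.$$

Only RGAFW uses $\eta>0$. We call the other four variants *unregularized*.

For a factorization $Q=AA^\top$ with $A$ square, put $z_i=A^{-1}x_i$. Differentiation gives

$$G_\eta(A):=-A^\top\nabla f_\eta(Q)A=(1-\eta)\frac pn\sum_{i=1}^n\frac{z_iz_i^\top}{\|z_i\|^2}+2\eta(I+A^\top A)^{-1}-I.\tag{4}$$

In particular, $G_0(A)$ is orthogonally similar to $M(Q)-I$.

> **Algorithm 1.**
>
> **Input:** an invertible $A_0$ and $\beta\in[0,1)$. The unregularized variants set $\eta_0=0$. RGAFW sets $A_0=I$ and $\beta=\eta_0=1/2$.
>
> **For** $t=0,1,\dots$, with $Q_t=A_tA_t^\top$ and $G_t=G_{\eta_t}(A_t)$:
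>
> 1. Find a unit vector $u_t$ such that, with $v_t=A_tu_t$:
>    - (FW) $-v_t^\top\nabla f(Q_t)v_t\ge(1-\beta)\lambda_{\max}(-\nabla f(Q_t))\|v_t\|^2$;
>    - (AFW) $|v_t^\top\nabla f(Q_t)v_t|\ge(1-\beta)\|\nabla f(Q_t)\|_2\|v_t\|^2$;
>    - (GFW) $u_t^\top G_tu_t\ge(1-\beta)\lambda_{\max}(G_t)$;
>    - (GAFW, RGAFW) $|u_t^\top G_tu_t|\ge(1-\beta)\|G_t\|_2$.
> 2. Set $m_t=1+u_t^\top G_tu_t$.
> 3. If the variant is RGAFW and $|m_t-1|\le\eta_t/4$, set $A_{t+1}=A_t$ and $\eta_{t+1}=\eta_t/2$.
> 4. Otherwise set $A_{t+1}=A_t\big(I+(\sqrt{m_t}-1)u_tu_t^\top\big)$ and $\eta_{t+1}=\eta_t$.

Since the data span $\mathbb R^p$, (4) shows that $I+G_t\succ0$. Hence $m_t>0$ and every $A_t$ is invertible.

**FW, AFW and GAFW updates.** Step 4 gives $Q_{t+1}=Q_t+(m_t-1)v_tv_t^\top$. The update in [5] is the multiple of $Q_t+\gamma_tv_tv_t^\top$ that has trace $p$, where

$$\gamma_t=-\frac{v_t^\top\nabla f(Q_t)v_t}{(v_t^\top Q_t^{-1}v_t)^2}.$$

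The matrix $\gamma_tv_tv_t^\top$ does not depend on the length of $v_t$, and $\gamma_t=m_t-1$ for our $v_t$. Rescaling $Q_t$ rescales the update and leaves the admissible directions unchanged. So the matrices $pQ_t/\operatorname{Tr}Q_t$ are exactly the iterates of [5]. Away-steps are the steps with $m_t<1$.

**GFW update.** This is GAFW with away-steps forbidden. It lets us measure the value of away-steps without interference from condition numbers.

**Regularized GAFW (RGAFW) update.** The penalty $R$ is twice the S-divergence between $Q$ and $I$ [19], which has been used as a regularizer in [3]. Adding a small penalty in order to obtain small gradients is also a known idea [17]. This penalty suits us because it grows like $\operatorname{dist}(Q,I)$, has a bounded geodesic gradient, and allows the same closed-form step.

For the unregularized variants we use the abbreviations

$$\theta=\begin{cases}1-\beta&\text{GFW, GAFW},\\(1-\beta)/\kappa_0&\text{FW, AFW},\end{cases}\qquad g_t=\begin{cases}g(Q_t)&\text{AFW, GAFW},\\g_+(Q_t)&\text{FW, GFW}.\end{cases}$$

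Under Assumption 1, $\kappa_0$ is finite (Remark 2).

### 2.1 Efficient implementation of the geodesic variants

The $O(p^3)$ cost of GAFW in [5] comes from recomputing $Q_t^{1/2}$. The standard device of updating a nonsymmetric factor avoids it.

**Theorem 1.** *Fix $\beta\in(0,1)$. An iteration of GAFW or RGAFW can be performed in $O(np\log(p/\delta))$ arithmetic operations with failure probability $\delta$. Initialization costs $O(np)$ if $A_0=I$, and $O(np^2)$ otherwise.*

The proof is in Appendix A. Since $\delta$ enters logarithmically, we assume from now on that every eigenvector computation succeeds.

## 3 Sublinear Convergence of Algorithm 1

**Theorem 2 ($O(1/\epsilon)$ convergence without regularization).** *Suppose Assumption 1 holds and let $\epsilon\in(0,1]$. Each unregularized variant has $g_t\le\epsilon$ for some*

$$t\le1+\frac{16p\log\kappa_0}{\theta^2\epsilon}.$$

The level set may contain matrices that are much worse conditioned than $Q^*$. Regularization gives a bound that involves only the solution.

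**Theorem 3 ($O(1/\epsilon)$ convergence of RGAFW).** *Let $Q^*$ be any TME with trace $p$, and let $D=p+|\log\det Q^*|$. RGAFW satisfies $h_t=O(D^2/(t+1))$ for all $t$. For every $\epsilon\in(0,1]$, it reaches $g(Q_t)\le\epsilon$ within $O(D/\epsilon)$ iterations. The implied constants are absolute.*

**Remark 1.** We have $D\le p(1+\log\kappa(Q^*))$. The sublinear theorem of [5] measures the matrix $Q^{1/2}(I-M(Q))Q^{1/2}$ at trace $p$. To pass to that measure, multiply the residual by $\lambda_{\max}(Q)$, as is done there. Table 1 omits this common factor.

The proofs are in Appendix B and rest on two lemmas. The first sharpens [5, Lemma 3] and extends it to $f_\eta$.

Put $\psi(m)=m-1-\log m$. From $\psi(m)=\int_1^m\frac{s-1}s\,ds$ we get

$$\psi(m)\ge\frac{(m-1)^2}{2\max\{1,m\}}\ge\frac14\min\{1,(m-1)^2\}.\tag{5}$$

**Lemma 1.** *For any unit vector $u_t$, Step 4 with $\eta=\eta_t$ satisfies*

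$$f_\eta(Q_{t+1})\le f_\eta(Q_t)-\psi(m_t),\qquad\operatorname{dist}(Q_t,Q_{t+1})=|\log m_t|\le\psi(m_t)+\sqrt{2\psi(m_t)}.$$

*Proof.* Write $f_\eta(Q)=c(Q^{-1})+\log\det Q$, where

$$c(P)=(1-\eta)\frac pn\sum_i\log(x_i^\top Px_i)+2\eta\log\det\frac{I+P}2$$

is concave. By (4), $A_t^{-1}\nabla c(Q_t^{-1})A_t^{-\top}=I+G_t$. Also,

$$Q_{t+1}^{-1}-Q_t^{-1}=(m_t^{-1}-1)A_t^{-\top}u_tu_t^\top A_t^{-1}.$$

By concavity, $c$ increases by at most $(m_t^{-1}-1)m_t=1-m_t$. The log-determinant increases by $\log m_t$. This proves the first claim.

The eigenvalues of $Q_t^{-1}Q_{t+1}$ are $m_t,1,\dots,1$, which gives the distance. For $m\ge1$ we have $\psi(m)\ge\frac12\log^2m$. For $m<1$ we have $|\log m|=\psi(m)+(1-m)$, and $1-m\le\sqrt{2\psi(m)}$ by (5). ∎

The second lemma is the known geodesic convexity of $f$ and $R$ [19, 21], in the form we need.

**Lemma 2.** *Let $Q=AA^\top$ and $Q'$ be positive definite. Let $w_1\ge\dots\ge w_p$ be the logarithms of the eigenvalues of $Q^{-1}Q'$. Then*

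$$f_\eta(Q)-f_\eta(Q')\le\|G_\eta(A)\|_2\operatorname{dist}(Q,Q'),\qquad f(Q)-f(Q')\le p\,g_+(Q)(w_1-w_p).$$

*Proof.* Write $Q'=Ae^WA^\top$, where $W$ is symmetric with eigenvalues $w_j$. Along $Q(s)=Ae^{sW}A^\top$, the log-determinant is affine in $s$. Both $x_i^\top Q(s)^{-1}x_i$ and $\det(I+Q(s)^{-1})$ are nonnegative combinations of exponentials in $s$. For the determinant, this follows by expanding in principal minors in an eigenbasis of $W$.

Hence $f_\eta(Q(s))$ is convex. Its derivative at zero is $-\langle G_\eta(A),W\rangle$, so

$$f_\eta(Q)-f_\eta(Q')\le\langle G_\eta(A),W\rangle.$$

Hölder's inequality gives the first claim. For the second, $G_0(A)$ is traceless, so

$$\langle G_0(A),W\rangle=\langle G_0(A),W-w_pI\rangle\le g_+(Q)\operatorname{Tr}(W-w_pI).\qquad∎$$

**Corollary 1.** *Each unregularized variant satisfies $f(Q_{t+1})\le f(Q_t)-\frac14\min\{1,\theta^2g_t^2\}$.*

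*Proof.* By Lemma 1 and (5), it suffices to show $|m_t-1|\ge\theta g_t$. For GFW and GAFW this is Step 1.

For FW and AFW, test $\nabla f(Q_t)$ on $A_tu$, where $u$ is an extreme eigenvector of $G_t$. This gives

$$\lambda_{\max}(-\nabla f(Q_t))\ge\frac{g_+(Q_t)}{\lambda_{\max}(Q_t)},\qquad\|\nabla f(Q_t)\|_2\ge\frac{g(Q_t)}{\lambda_{\max}(Q_t)}.$$

Now use $m_t-1=-v_t^\top\nabla f(Q_t)v_t$ and $\|v_t\|^2\ge\lambda_{\min}(Q_t)$. Lemma 1 keeps the iterates in the initial level set, so $\kappa(Q_t)\le\kappa_0$. ∎

## 4 Linear Convergence With and Without Away-Steps

The following is our main result. Recall $K$ and $K_+$ from (3).

**Theorem 4 (Linear convergence).** *Suppose a TME exists. For FW and AFW, suppose also that Assumption 1 holds. Then, from any starting point and for all $t\ge0$,*

$$h_t\le h_0\exp\Big(-\frac{\sigma}{48p}\Big(\theta^2t-\frac{288h_0}{\sigma^2}\Big)\Big)\qquad\text{for AFW and GAFW},$$

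$$h_t\le h_0\exp\Big(-\frac{\sigma}{96p^2}\Big(\theta^2t-\frac{288p^2h_0}{\sigma^2}\Big)\Big)\qquad\text{for FW and GFW}.$$

*In particular, for $0<\epsilon\le h_0$, we have $h_t\le\epsilon$ once $t\ge288K/\theta^2$ in the first case and once $t\ge288K_+/\theta^2$ in the second.*

For smooth strongly convex problems, linear convergence of FW to an interior optimum is classical [9]. Theorem 4 gives a global version for the nonconvex function (2). The next observation shows that the iterates themselves converge, and that the existence hypothesis cannot be weakened.

**Observation 1.** *If $f$ is bounded below and $h_t\to0$ geometrically along a run of an unregularized variant, then $Q_t$ converges geometrically to a TME.*

*Proof.* We have $\psi(m_t)\le h_t$, so by Lemma 1 the distances $\operatorname{dist}(Q_t,Q_{t+1})$ decay geometrically. The iterates therefore have a positive definite limit, and it minimizes $f$. ∎

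A regularized start gives a bound that is linear in $1/\sigma$.

**Corollary 2.** *Let $D$ be as in Theorem 3 and let $\epsilon\in(0,1]$. Run RGAFW for $T$ iterations and then GAFW with $\beta=1/2$ for $T$ iterations. The final error is at most $\epsilon$ whenever $T\ge C(D+p\log(p/\epsilon))/\sigma$, where $C$ is an absolute constant.*

For elliptical samples, [14] shows that the gap is bounded below by a constant. This gives the following.

**Corollary 3.** *There is an absolute constant $C$ with the following property. Draw $n\ge Cp$ independent points from a centered elliptical distribution with shape matrix $\Sigma$, where $\operatorname{Tr}\Sigma=p$. Run GAFW with $A_0=I$ and $\beta=1/2$. With probability $1-e^{-\Omega(n)}$, for every $\epsilon\in(0,1]$ it achieves $\|I-Q^{*1/2}Q_t^{-1}Q^{*1/2}\|_F\le\epsilon$ after*

$$O\big(|\log\det\Sigma|+p\log(p/\epsilon)\big)$$

*iterations. Here $Q_t$ and $Q^*$ are normalized to trace $p$.*

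Each of these iterations costs $\tilde O(np)$. The bound for FPI in [7, 14] is $O(|\log\det\Sigma|+p+\log(1/\epsilon))$ iterations of cost $O(np^2)$. At accuracy $\epsilon=p^{-O(1)}$, our time bound is smaller by a factor $p$, up to logarithms.

Theorem 4 and both corollaries are proved in Appendix C. Here we prove the growth inequality on which they depend. We first describe the kernel of $\mathcal E$.

**Observation 2.** *The kernel of $\mathcal E$ is spanned by nonzero orthogonal projectors $\Pi_1,\dots,\Pi_q$ that sum to $I$, and each $y_i$ lies in the range of one of them. Assumption 1 holds if and only if $q=1$.*

*Proof.* We have $\mathcal E(V)=0$ exactly when every $y_i$ is an eigenvector of $V$. Join $i$ and $j$ when $y_i^\top y_j\ne0$. The connected components of this graph span mutually orthogonal subspaces whose sum is $\mathbb R^p$. Let $\Pi_l$ be their projectors. Joined vectors must have the same eigenvalue, which proves the first claim.

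If $\Pi$ projects onto a subspace $\mathcal L$, then

$$\dim\mathcal L=\frac pn\sum_i\|\Pi y_i\|^2\ge\frac pn\,\#\{i:y_i\in\mathcal L\}.$$

Equality holds exactly when every $y_i$ lies in $\mathcal L\cup\mathcal L^\perp$, that is, when $\mathcal E(\Pi)=0$. This proves the second claim. ∎

Since $q\le p<p(p+1)/2$, the form $\mathcal E$ is nonzero and $\sigma$ is well defined. Consider the family

$$\mathcal Q=\Big\{Q^{*1/2}SQ^{*1/2}:\ S=\sum_ls_l\Pi_l,\ s_l>0\Big\}.$$

Applying the inverse of the factor $Q^{*1/2}S^{1/2}$ to the data and normalizing gives the same vectors $y_i$ for every $S$. So all members of $\mathcal Q$ are TMEs and have the same gap.

Let $H(w)=\lfloor|w|\rfloor+(|w|-\lfloor|w|\rfloor)^2$. This function equals $w^2$ on $[-1,1]$ and grows linearly outside.

**Theorem 5 (Global growth).** *Suppose a TME exists, and let $Q\succ0$. Let $Q'$ be a point of $\mathcal Q$ nearest to $Q$ in the metric $\operatorname{dist}$, and let $w_1\ge\dots\ge w_p$ be the logarithms of the eigenvalues of $Q^{-1}Q'$. Then*

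$$h(Q)\ge\frac\sigma{2e}\sum_{j=1}^pH(w_j).\tag{6}$$

*Consequently, with $a=6h(Q)/\sigma$,*

$$\operatorname{dist}(Q,Q')\le a+\sqrt{pa},\qquad w_1-w_p\le a+\sqrt{2a}.\tag{7}$$

The case $h(Q)=0$ shows that $\mathcal Q$ contains every TME, so $\sigma$ does not depend on $Q^*$.

The curvature of $f$ can decay exponentially along a geodesic, which is why the constant in [5] is so small. We avoid this loss by cutting the spectrum into slices of height one. Each slice can be compared with the Hessian at the optimum at a constant loss, and a correlation inequality lets us add the slices. Slicing into levels is a familiar method for Sobolev inequalities [1].

*Proof of Theorem 5.* A nearest point exists because $\mathcal Q$ is closed in the positive definite cone. Linear changes of coordinates and rescalings of the points preserve $h$ and the $w_j$. We may therefore assume that $x_i=y_i$, that $Q'=I$, and that $\mathcal Q=\{\sum_ls_l\Pi_l:s_l>0\}$.

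Write $Q=e^{-W}$, so that $W$ has eigenvalues $w_j$. Let $E_+$ and $E_-$ project onto the positive and negative eigenspaces of $W$.

*Step 1: the nearest point is a median.* We claim that for each $\Pi=\Pi_l$,

$$\operatorname{Tr}(\Pi E_\pm)\le\tfrac12\operatorname{Tr}\Pi.\tag{8}$$

The matrix $Q^{-1}e^{s\Pi}$ is similar to $P(s)=e^{s\Pi/2}e^We^{s\Pi/2}$. This is an analytic symmetric family with $P'(0)=\frac12(\Pi e^W+e^W\Pi)$. By Rellich's perturbation theorem, there is an orthonormal eigenbasis $b_1,\dots,b_p$ of $W$ such that the log-eigenvalues of $P(s)$ are

$$w_j+s\,b_j^\top\Pi b_j+O(s^2).$$

The coefficients $b_j^\top\Pi b_j$ are nonnegative. Hence, as $s\downarrow0$,

$$\operatorname{dist}(Q,e^{-s\Pi})=\operatorname{dist}(Q,I)+s\big(\operatorname{Tr}\Pi-2\operatorname{Tr}(\Pi E_+)\big)+O(s^2).$$

Since $I$ is a nearest point, (8) holds for $E_+$. Using $e^{s\Pi}$ gives it for $E_-$.

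*Step 2: the gap applies to each half of the spectrum.* Let $E\in\{E_+,E_-\}$, and let $V$ be symmetric with $V=EVE$. By Cauchy–Schwarz and (8),

$$\operatorname{Tr}(\Pi_lV)^2=\langle E\Pi_l,V\Pi_l\rangle^2\le\operatorname{Tr}(\Pi_lE)\operatorname{Tr}(\Pi_lV^2)\le\tfrac12\operatorname{Tr}(\Pi_l)\operatorname{Tr}(\Pi_lV^2).$$

The projection of $V$ onto $\ker\mathcal E$ has squared norm $\sum_l\operatorname{Tr}(\Pi_lV)^2/\operatorname{Tr}\Pi_l$, which is therefore at most $\frac12\|V\|_F^2$. It follows that

$$\mathcal E(V)\ge\frac\sigma2\|V\|_F^2.\tag{9}$$

*Step 3: slicing.* For a bounded random variable $Z$, put $\Lambda(Z)=\log\mathbb Ee^Z-\mathbb EZ$. Fix an orthonormal eigenbasis $(b_j)$ of $W$. Let $Z_i$ take the value $w_j$ with probability $(b_j^\top y_i)^2$. Since $f(I)=0$ and $\frac pn\sum_iy_iy_i^\top=I$,

$$h(Q)=\frac pn\sum_i\log(y_i^\top e^Wy_i)-\operatorname{Tr}W=\frac pn\sum_i\Lambda(Z_i).\tag{10}$$

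For $k\in\mathbb Z$, let $\phi_k(w)=\int_0^w\mathbf 1_{[k,k+1]}(s)\,ds$. Each $\phi_k$ is nondecreasing and takes values in an interval of length one. Moreover,

$$\sum_k\phi_k(w)=w,\qquad\sum_k\phi_k(w)^2=H(w).$$

Only finitely many $\phi_k$ are nonzero on the spectrum of $W$.

Nondecreasing functions of one random variable are nonnegatively correlated, by Chebyshev's association inequality. Applying this repeatedly gives $\mathbb E\prod_ke^{\phi_k(Z_i)}\ge\prod_k\mathbb Ee^{\phi_k(Z_i)}$. Thus

$$\Lambda(Z_i)\ge\sum_k\Lambda(\phi_k(Z_i)).\tag{11}$$

*Step 4: a single slice.* Let $Z$ take values in an interval of length one. For $s\ge0$, let $\operatorname{Var}_s$ denote variance under the tilted density $e^{sZ}/\mathbb Ee^{sZ}$. This density is at least $e^{-s}$. Since variance is the least mean squared deviation from a constant, $\operatorname{Var}_sZ\ge e^{-s}\operatorname{Var}Z$. Taylor's formula gives

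$$\Lambda(Z)=\int_0^1(1-s)\operatorname{Var}_sZ\,ds\ge e^{-1}\operatorname{Var}Z.\tag{12}$$

By definition, $\frac pn\sum_i\operatorname{Var}\phi_k(Z_i)=\mathcal E(\phi_k(W))$. The matrix $\phi_k(W)$ is supported on $E_+$ if $k\ge0$ and on $E_-$ if $k<0$. Combining (9)–(12),

$$h(Q)\ge\frac1e\sum_k\mathcal E(\phi_k(W))\ge\frac\sigma{2e}\sum_k\|\phi_k(W)\|_F^2=\frac\sigma{2e}\sum_jH(w_j).$$

This proves (6).

Since $2e<6$, we have $\sum_jH(w_j)\le a$. Split each $|w_j|$ into its integer and fractional parts, and apply Cauchy–Schwarz to the latter. For every index set $J$, this gives $\sum_{j\in J}|w_j|\le a+\sqrt{|J|a}$. Taking $J=\{1,\dots,p\}$ and $J=\{1,p\}$ proves (7). ∎

**Corollary 4 (Polyak-Łojasiewicz inequalities).** *If a TME exists, then every $Q\succ0$ satisfies*

$$g(Q)^2\ge\frac{\sigma^2h(Q)}{72h(Q)+12p\sigma},\qquad g_+(Q)^2\ge\frac{\sigma^2h(Q)}{p^2(72h(Q)+24\sigma)}.$$

*Proof.* Lemma 2 and (7) give $h\le g\cdot(a+\sqrt{pa})$ and $h\le p\,g_+\cdot(a+\sqrt{2a})$. Square both inequalities and use $(x+y)^2\le2x^2+2y^2$. ∎

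**Remark 2.** Under Assumption 1, $\mathcal Q$ is a single ray. Then (7) gives $\kappa(Q)\le\kappa(Q^*)\exp(a+\sqrt{2a})$, so $\kappa_0$ is finite. Once $h_t\le\sigma/12$, one may replace $\kappa_0$ by $5\kappa(Q^*)$ in the rates of FW and AFW.

**Remark 3.** The proof of [5, Theorem 5] yields a constant $\rho\le e^{-4\Delta_0}$. Here $\Delta_0$ is the largest distance from $Q^*$ to a matrix of the same determinant in the initial level set.

In (10), take $W$ with $\lfloor p/2\rfloor$ pairs of eigenvalues $\pm\sqrt{2h_0/p}$, and a zero eigenvalue if $p$ is odd. Hoeffding's lemma gives $h\le h_0$, so $\Delta_0\ge\frac23\sqrt{2ph_0}$. That constant therefore satisfies $\rho^{-1}\ge e^{3\sqrt{ph_0}}$ on every data set. Corollary 4 allows $\rho^{-1}=72h_0/\sigma^2+12p/\sigma$.

## 5 Matching Lower Bounds

For the geodesic variants, Theorem 4 is tight in $p$, $\sigma$, $h_0$ and $\epsilon$ simultaneously.

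**Theorem 6.** *Let $p\ge2$ and let $\sigma\in(0,1/20]$ be rational. There is a data set that satisfies Assumption 1, has spectral gap $\sigma$, and has the following properties for every $h_0>0$.*

1. *Each unregularized variant has a starting point with error $h_0$ and an execution with exact eigenvectors in which $h_t\le\epsilon\le h_0/9$ implies*
$$t\ge K/360\quad\text{(AFW, GAFW)},\qquad t\ge K_+/360\quad\text{(FW, GFW)}.$$
2. *There is a starting point with error $h_0$ such that, for any choice of unit vectors $u_t$ in Steps 2 and 4 with $\eta=0$, the inequality $h_t\le10^{-4}h_0$ implies*
$$t\ge\frac1{410}\Big(\frac{h_0}{\sigma^2}+\frac p\sigma\Big).$$

An execution with exact eigenvectors is valid for every $\beta$. So for fixed $\beta$, the worst-case complexities of GAFW and GFW are $\Theta(K)$ and $\Theta(K_+)$. Away-steps save a factor $\Theta(p)$ in the logarithmic term and $\Theta(p^2)$ in the initial term.

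Part 2 shows that with this step size, no rule for choosing directions improves the worst-case bound of GAFW by more than the logarithmic factor. The proof is in Appendix D.

## 6 Conclusions

The geodesic Frank-Wolfe method of Danon and Garber converges linearly exactly when Tyler's estimator exists. Its worst-case complexity is $\Theta\big(h_0/\sigma^2+(p/\sigma)\log(h_0/\epsilon)\big)$, at nearly linear cost per iteration. Without away-steps the convergence is still linear, with a worse dependence on the dimension.

Two questions remain open. We do not know whether the factor $\kappa_0^2$ in the bounds for FW and AFW is necessary. Our lower bounds also concern the step size of [5], and do not exclude faster rank-one methods that use line search or momentum.

## A Proofs Missing from Section 2

### A.1 Proof of Theorem 1

Store $A_t$, the vectors $z_i=A_t^{-1}x_i$ and, for RGAFW, the matrix $(I+Q_t)^{-1}$. Since $n\ge p$, initializing them has the stated cost.

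Step 4 replaces each $z_i$ by $z_i+(m_t^{-1/2}-1)(u_t^\top z_i)u_t$. It changes $A_t$ by a rank-one matrix, and $(I+Q_t)^{-1}$ is updated by the Sherman–Morrison formula. These updates cost $O(np+p^2)=O(np)$.

Formula (4), together with

$$(I+A_t^\top A_t)^{-1}=I-A_t^\top(I+Q_t)^{-1}A_t,$$

lets us multiply a vector by $G_t$ in $O(np)$ operations.

It remains to find $u_t$. The proof of [5, Theorem 2] gives the following routine, which uses three calls to the power method. For a symmetric $p\times p$ matrix $G$ and fixed $\beta\in(0,1)$, it makes $O(\log(p/\delta))$ products with $G$. With probability at least $1-\delta$, it returns a unit vector $u$ with $|u^\top Gu|\ge(1-\beta)\|G\|_2$. Apply it to $G_t$. ∎

## B Proofs Missing from Section 3

### B.1 Proof of Theorem 2

We use the two-phase argument known for the Sinkhorn and Greenkhorn algorithms [6, 16]. Assume $h_0>0$ and put $\Delta=2p\log\kappa_0$.

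Let $w_1\ge\dots\ge w_p$ be the log-eigenvalues of $Q_t^{-1}Q^*$. Both matrices lie in the initial level set, so $p(w_1-w_p)\le\Delta$. Directly from (2), $h_t\le pw_1-\sum_jw_j\le\Delta$. By Lemma 2 and $g_+\le g$, we also have $h_t\le\Delta g_t$.

Corollary 1 now gives $h_{t+1}\le h_t-\theta^2h_t^2/(4\Delta^2)$. While the error is positive, $1/h_t$ thus increases by at least $\theta^2/(4\Delta^2)$ per step. Hence $h_t\le4\Delta^2/(\theta^2t)$.

Take $T=\lfloor4\Delta/(\theta^2\epsilon)\rfloor+1$ and sum Corollary 1 over $T\le t<2T$. Some $t$ in this range satisfies

$$\min\{1,\theta^2g_t^2\}\le\frac{4h_T}T\le\frac{16\Delta^2}{\theta^2T^2}<\theta^2\epsilon^2\le1.$$

For this $t$ we have $g_t<\epsilon$, and $t\le2T-1\le1+8\Delta/(\theta^2\epsilon)$. ∎

### B.2 Proof of Theorem 3

*Preliminary bounds.* We have $R(Q)=\sum_j2\log\cosh(\frac12\log\lambda_j(Q))$. Therefore

$$0\le R(Q)\le\|\log Q\|_1\le R(Q)+2p.\tag{13}$$

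Since $\operatorname{Tr}Q^*=p$, we have $\det Q^*\le1$. Using $\log x\le x/e$,

$$\|\log Q^*\|_1=2\sum_j\max\{0,\log\lambda_j(Q^*)\}-\log\det Q^*\le D.\tag{14}$$

By Jensen's inequality and $\frac1n\sum_iy_i^\top Q^*y_i=1$,

$$h(I)=\frac pn\sum_i\log(y_i^\top Q^*y_i)-\log\det Q^*\le|\log\det Q^*|.\tag{15}$$

*An invariant.* Put $F_\eta=(1-\eta)h+\eta R\ge0$. It differs from $f_\eta$ by a constant. We claim that

$$F_{\eta_t}(Q_t)\le15\eta_tD\quad\text{for all }t.\tag{16}$$

This holds at $t=0$ by (15), and Step 4 preserves it by Lemma 1.

Suppose Step 3 halves the weight at a point $Q$ with weight $\eta$. Then $\|G_t\|_2\le2|m_t-1|\le\eta/2$. Lemma 2, the triangle inequality, (13) and (14) give

$$F_\eta(Q)\le\eta R(Q^*)+\frac\eta2\big(\|\log Q\|_1+\|\log Q^*\|_1\big)\le\frac52\eta D+\frac\eta2R(Q).$$

Since $\eta R(Q)\le F_\eta(Q)$, it follows that $F_\eta(Q)\le5\eta D$. For $\eta\le1/2$ we have $F_{\eta/2}\le\frac32F_\eta$. Thus $F_{\eta/2}(Q)\le15(\eta/2)D$, which proves (16).

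*Counting iterations.* At weight $\eta$, each execution of Step 4 has $|m_t-1|>\eta/4$. By Lemma 1 and (5), it decreases $F_\eta$ by at least $\eta^2/64$. By (16), the algorithm spends at most $960D/\eta+1\le1000D/\eta$ iterations at this weight. So it spends at most $2000D/\eta$ iterations at weights $\eta$ or larger.

In particular $t+1\le2000D/\eta_t$, and

$$h_t\le2F_{\eta_t}(Q_t)\le30\eta_tD\le\frac{6\cdot10^4D^2}{t+1}.$$

*The residual.* By (4),

$$G_\eta(A)=(1-\eta)G_0(A)+\eta\big(2(I+A^\top A)^{-1}-I\big),$$

and the last matrix in parentheses has norm at most one. When the weight $\eta$ is halved, we therefore have $g(Q_t)\le2(\eta/2+\eta)=3\eta$.

Exactly one of the weights $2^{-k}$, $k\ge1$, lies in $(\epsilon/6,\epsilon/3]$. It is halved within the first $12000D/\epsilon$ iterations, and at that moment $g(Q_t)\le\epsilon$. ∎

## C Proofs Missing from Section 4

### C.1 Proof of Theorem 4

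Set

$$(\alpha,\gamma)=\begin{cases}(72/\sigma^2,\ 12p/\sigma)&\text{AFW, GAFW},\\(72p^2/\sigma^2,\ 24p^2/\sigma)&\text{FW, GFW}.\end{cases}$$

Corollary 4 states that $g_t^2\ge h_t/(\alpha h_t+\gamma)$. The right side is at most one, so Corollary 1 gives

$$h_{t+1}\le h_t-\frac{\theta^2}4\cdot\frac{h_t}{\alpha h_t+\gamma}.$$

If the error reaches zero it stays there, so assume it is positive. The function $\Phi(h)=\alpha h+\gamma\log h$ is concave, with derivative $(\alpha h+\gamma)/h$. Hence

$$\Phi(h_{t+1})\le\Phi(h_t)+\Phi'(h_t)(h_{t+1}-h_t)\le\Phi(h_t)-\theta^2/4.$$

Summing gives $\gamma\log(h_t/h_0)\le\alpha h_0-\theta^2t/4$. Substituting $\alpha$ and $\gamma$ proves both bounds. ∎

### C.2 Proof of Corollary 2

For $T\ge D/\sigma$, Theorem 3 gives $h_T\le C_1\sigma D$ for an absolute constant $C_1\ge1$. By Theorem 4, GAFW then reaches error $\epsilon$ within

$$O\Big(\frac D\sigma+\frac p\sigma\log\frac{C_1D}\epsilon\Big)$$

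further iterations. Finally, $p\log(C_1D/\epsilon)\le p\log(p/\epsilon)+C_1D$. ∎

### C.3 Proof of Corollary 3

We use two results of Lau and Ramachandran. For $n\ge Cp$, with probability $1-e^{-\Omega(n)}$ the TME exists and the following hold.

- By [14, Theorem 1.1], $\kappa(\Sigma^{-1/2}Q^*\Sigma^{-1/2})\le2$.
- By [14, Definition 2.9 and the proof of Theorem 1.2], there is an absolute constant $c\in(0,1)$ such that
$$\Big\|\sum_i\zeta_iy_iy_i^\top\Big\|_F\le(1-c)\sqrt{n/p}\,\|\zeta\|\quad\text{whenever }\sum_i\zeta_i=0.$$

For a traceless symmetric $V$, the numbers $\zeta_i=y_i^\top Vy_i$ sum to zero, and $\|\zeta\|^2=\langle V,\sum_i\zeta_iy_iy_i^\top\rangle$. The second result then gives $\frac pn\|\zeta\|^2\le(1-c)^2\|V\|_F^2$. Hence $q=1$ and $\sigma\ge c$.

Since $Q^*$ and $\Sigma$ have equal traces, the first result gives $Q^*\succeq\Sigma/2$. By (15), $h_0\le|\log\det\Sigma|+p$.

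We have $p\log(h_0/p)\le h_0$. So by Theorem 4, the stated number of iterations suffices to make $a=6h_t/\sigma$ at most $\epsilon^2/(16p)$. Then (6) gives $|w_j|\le\sqrt a$ for all $j$.

After normalization to equal traces, $1$ lies between the extreme eigenvalues of $Q_t^{-1}Q^*$. All its eigenvalues therefore lie in $[e^{-2\sqrt a},e^{2\sqrt a}]$, and so within $\epsilon/\sqrt p$ of $1$. ∎

## D Proofs Missing from Section 5

### D.1 The data set

Place a fraction $1-\sigma$ of the points evenly on the coordinate vectors $e_1,\dots,e_p$. Place the rest evenly on $\{\pm1\}^p/\sqrt p$. This is possible with repetitions because $\sigma$ is rational. The identity is a TME.

Split a traceless symmetric $V$ into its diagonal part $V_d$ and its off-diagonal part $V_o$. For a uniform $\zeta\in\{\pm1\}^p$ we have $\mathbb E(\zeta^\top V\zeta)^2=2\|V_o\|_F^2$. Hence

$$\mathcal E(V)=\sigma\|V_d\|_F^2+(1-2\sigma/p)\|V_o\|_F^2.$$

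The spectral gap is therefore $\sigma$, and Assumption 1 holds by Observation 2.

For $Q=\operatorname{diag}(1/r_j)$ and $\bar r=\frac1p\sum_jr_j$, direct substitution gives

$$M(Q)-I=\sigma\operatorname{diag}\Big(\frac{r_j-\bar r}{\bar r}\Big),\qquad-\nabla f(Q)=\sigma\operatorname{diag}\Big(\frac{r_j(r_j-\bar r)}{\bar r}\Big),\tag{17}$$

$$h(Q)=\sigma\Big(p\log\bar r-\sum_j\log r_j\Big)=\sigma\sum_j\psi(r_j/\bar r).\tag{18}$$

Let $k=\lceil p/2\rceil$ for AFW and GAFW, and $k=1$ for FW and GFW. Put $\nu=k/(p-k)\le2$. Start from

$$r_1=\dots=r_k=1,\qquad r_{k+1}=\dots=r_p=b>1.$$

The error (18) is continuous in $b$, vanishes at $b=1$ and tends to infinity with $b$. So we can choose $b$ to make it equal to $h_0$.

### D.2 Proof of Theorem 6, part 1

Consider the execution that always steps along a coordinate with the largest $r_j$. Write $s=\bar r-1$, $d_j=r_j-\bar r$ and $d=\max_jd_j$.

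*An invariant.* We claim that throughout the execution,

$$r_1=\dots=r_k=1,\qquad0<d/2\le d_j\le d\quad\text{for }j>k.\tag{19}$$

This holds initially. Whenever it holds, $\sum_{j>k}d_j=ks$, and so

$$\nu s\le d\le2\nu s,\qquad\xi:=d/\bar r\le4.\tag{20}$$

The step selects some $j>k$ and replaces $r_j$ by $r_j'=r_j/(1+\sigma\xi)$. Since $\sigma\le1/20$,

$$r_j'-\bar r=d\,\frac{1-\sigma}{1+\sigma\xi}\in[d/2,d].$$

Thus, for indices above $k$, all deviations from the old mean remain in $[d/2,d]$. The mean decreases, which adds the same positive number to each deviation. This preserves (19).

*The execution is valid.* By (17), the chosen coordinate is a top eigenvector of both $M(Q)-I$ and $-\nabla f(Q)$. It is therefore an exact answer for GFW and FW.

If $k=\lceil p/2\rceil$, then $\nu\ge1$, so $d\ge s=|d_1|$. The chosen coordinate also has $r_j>1$. Its eigenvalue is then largest in absolute value for both matrices, so it is an exact answer for GAFW and AFW.

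*The mean moves slowly.* By (20),

$$r_j-r_j'=d\,\frac{\sigma(1+\xi)}{1+\sigma\xi}\le5\sigma d\le10\sigma\nu s.$$

Hence $s_{t+1}\ge(1-10\sigma\nu/p)s_t$. Since $10\sigma\nu/p\le1/2$,

$$t\ge\frac p{20\sigma\nu}\log\frac{s_0}{s_t}.\tag{21}$$

*The mean controls the error.* Let

$$\chi(s)=\psi\Big(\frac1{1+s}\Big)=\log(1+s)-\frac s{1+s}.$$

By (5), $\chi(s)\ge\frac12\big(\frac s{1+s}\big)^2$. By (18), $h_t\ge\sigma k\chi(s_t)$.

At the start, $r_j/\bar r=1+\nu s_0/(1+s_0)$ for $j>k$. Using $\psi(1+x)\le x^2/2$ for $x\ge0$, we obtain

$$h_0\le\sigma\big(k+(p-k)\nu^2\big)\chi(s_0)\le3\sigma k\chi(s_0).$$

Also,

$$\frac{d\chi}{d\log s}=\Big(\frac s{1+s}\Big)^2\le\min\{1,2\chi(s)\}.$$

If $h_t\le\epsilon\le h_0/9$, these bounds give

$$\log\frac{s_0}{s_t}\ge\max\Big\{\chi(s_0)-\chi(s_t),\ \frac12\log\frac{\chi(s_0)}{\chi(s_t)}\Big\}\ge\max\Big\{\frac{2h_0}{9\sigma k},\ \frac14\log\frac{h_0}\epsilon\Big\}.$$

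Insert this into (21). For $k=\lceil p/2\rceil$, use $\nu\le2$ and $k\le p$ to get

$$t\ge\frac1{180}\max\Big\{\frac{h_0}{\sigma^2},\ \frac p\sigma\log\frac{h_0}\epsilon\Big\}\ge\frac K{360}.$$

For $k=1$, use $p/\nu=p(p-1)\ge p^2/2$ to get $t\ge K_+/360$ in the same way. ∎

### D.3 Proof of Theorem 6, part 2

Use the starting point with $k=\lceil p/2\rceil$. Put $a_0=6h_0/\sigma$ and $B=a_0+\sqrt{pa_0}$.

By (18) and Hoeffding's lemma, $h_0\le\sigma p\min\{\log b,\frac18\log^2b\}$. Hence $B\le7p\log b$. The TMEs are the positive multiples of $I$, so

$$\operatorname{dist}(Q_0,\mathcal Q)=\lfloor p/2\rfloor\log b\ge B/21.$$

If $h_t\le10^{-4}h_0$, then (7) gives $\operatorname{dist}(Q_t,\mathcal Q)\le B/100$.

For any choice of directions, Lemma 1 gives $\sum_{\tau<t}\psi(m_\tau)\le h_0$. Its distance bound and Cauchy–Schwarz then give

$$\operatorname{dist}(Q_0,Q_t)\le h_0+\sqrt{2th_0}.$$

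Since $h_0=\sigma a_0/6\le B/120$, the triangle inequality yields

$$\sqrt{2th_0}\ge\Big(\frac1{21}-\frac1{100}-\frac1{120}\Big)B\ge\frac B{35}.$$

Therefore

$$t\ge\frac{a_0^2+pa_0}{2450\,h_0}\ge\frac1{410}\Big(\frac{h_0}{\sigma^2}+\frac p\sigma\Big).\qquad∎$$
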